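# The Padding Cost of Logical Equivariance: Rigidity of Relative-Score Attention under Every Serialization

Claude

*Autonomous unpublished manuscript*

## Abstract

A grid must be flattened before a language model can read it, and relative attention then sees only sequence offsets. Hong et al. (2026a) proved that in row-major order an exactly $D_4$-equivariant head retains just two or three offset classes. We determine how far a different serialization can avoid this collapse. With $s$ separators between rows, an equivariant layer can resolve the window of radius $s$ and must collapse outside it. This holds for any number of heads, any offset masks and any channel action, and the case $s=0$ contains their theorem. Our main result is that no other ordering is asymptotically shorter: on the $n\times n$ board, every equivariant attention pattern of fixed range $r$ needs $(r-o(1))n$ padding positions under every serialization. The bound is attained for every such pattern that is constant at long distance. For patterns that distinguish all displacements in their window, the minimum is exactly $r(n-1)$ whenever $n\ge 2r$.

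## 1. Introduction

A square board has eight symmetries, and a sequence of its cells hides most of them. A relative-position mechanism must give the same score function to cell pairs with the same sequence offset. A symmetric model must also treat rotated and reflected pairs alike. Together, these requirements can erase almost all positional information.

Hong et al. (2026a, Theorem 4.2) made this precise in their study of logical equivariance. They considered one unmasked head, row-major order, and a $D_4$ action that moves positions but leaves channels fixed. On the $9\times9$ board, an equivariant head of this kind distinguishes only the zero offset, the other even offsets and the odd offsets.

Their hypotheses leave several possible ways around the collapse. The group could act on channels or exchange heads. Some offsets could be masked. The board could be written with separators, or in a snake, spiral or Hilbert order. We show that, for local geometry, only added sequence length helps, and we determine how much is needed.

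The lower bounds come from one observation. Moving every cell a few steps forward in the sequence preserves all offsets, and it is defined on most of the board when there is little padding. A short serialization therefore produces many partial symmetries of the attention pattern. We prove that a square board cannot have that many.

Our contributions are the following:

- We classify equivariant row-major attention for every number of separators. Outside a window whose radius is that number, the scores collapse, regardless of heads, masks and channel actions (Theorem 4.1).
- We extend rigidity to all serializations. Every equivariant pattern of fixed range $r$ needs $(r-o(1))n$ padding positions, and the constant $r$ is sharp (Theorem 4.2).
- We find the exact minimum for direction-resolving patterns on every board with $n\ge 2r$ (Theorem 4.4).

## 2. Related Work

**Row-Major Rigidity.** The closest result is Theorem 4.2 of Hong et al. (2026a), which appears with the same hypotheses in their extended version (Hong et al., 2026b). They note that channel representations and masked self-edges fall outside its scope. We borrow their method of reading attention weights from the values and removing the softmax constant with the self-edge. To our knowledge, a lower bound over all serializations has not appeared in the literature.

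**Equivariant Attention.** Group symmetry can be built into convolutions (Cohen & Welling, 2016) and into attention with two-dimensional positions (Romero & Cordonnier, 2021). Ông & Bökman (2026) characterize equivariant multi-head self-attention without positional encodings and show that the group permutes clusters of heads. Our Lemma A.1 is an elementary analogue for independent queries, keys and values. The use of one head per displacement is due to Cordonnier et al. (2020).

**Flattening a Grid.** Padding rows so that a two-dimensional filter becomes one-dimensional is classical, as in Kronecker substitution and the helix of Claerbout (1998). Our upper bounds use this construction. Space-filling curves have been used as spatial priors for attention (Candogan et al., 2026). Kazemian et al. (2026, Theorem C.6) give an obstruction for sequence-relative biases under a fixed serialization of a grid with wraparound.

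**Lattice Graphs.** The ties in Theorem 4.1 form a leaper graph in the sense of Knuth (1994). Automorphisms of connected, locally finite Cayley graphs of $\mathbb Z^d$ are known to be affine (Ryabchenko, 2007), and Lemma A.4 is a local form of that fact. Our pinning argument is a discrete relative of piecewise rigidity in elasticity (Chambolle et al., 2007). We prove the forms of these statements that we need.

## 3. Logical Equivariance under a Serialization

### 3.1. Boards and Padding

Let $n\ge2$ and $\Lambda_n=\{0,\dots,n-1\}^2$, with the row as first coordinate. Displacements between cells lie in $\Delta_n=\{-(n-1),\dots,n-1\}^2$. We write $\|\cdot\|$ for the maximum norm, and we call $w$ even or odd according to the parity of $w_1+w_2$. The group $D_4$ acts on cells about the center of the board. It acts on displacements by signed permutation matrices, so that $gv-gu=g(v-u)$.

A *serialization* is any injective map $p:\Lambda_n\to\mathbb Z$. Its *padding* is the number of unused positions in its span:

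$$\operatorname{pad}(p)=\max p-\min p+1-n^2 .$$

Unused positions carry no key. They may be skipped indices or masked separator tokens. Row-major order with $s\ge0$ separators between rows is

$$p_s(i,j)=(n+s)i+j,\qquad \operatorname{pad}(p_s)=s(n-1).$$

### 3.2. Equivariant Layers

Let $\mathcal Q$ and $\mathcal K$ be nonempty sets of queries and keys. A *score* is either a function $\mathcal Q\times\mathcal K\to\mathbb R$ or the constant $-\infty$, which we call *masked*.

A *layer* with $H$ heads assigns a score $L^h_{uv}$ to each head $h$ and each pair of cells $u,v$. For every $h$ and $u$, at least one $v$ must be unmasked. Values lie in a sum $E=E_1\oplus\dots\oplus E_H$ of nonzero real vector spaces, and

$$A^h_{uv}(Q,K)=\frac{\exp L^h_{uv}(Q_u,K_v)}{\sum_{z}\exp L^h_{uz}(Q_u,K_z)},\qquad
\operatorname{Att}(Q,K,V)_u=\Big(\sum_v A^h_{uv}(Q,K)\,V^h_v\Big)_{h=1}^H .$$

The layer is a *relative-score layer for $p$* if $L^h_{uv}=\ell^h_{p(v)-p(u)}$. This includes RoPE (Su et al., 2023) and additive relative biases. It is a *displacement layer* if $L^h_{uv}=c^h(v-u)$.

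Write $(\Pi_gZ)_{gu}=Z_u$. A layer is *equivariant* if for every $g\in D_4$ there are maps $\alpha_g:\mathcal Q\to\mathcal Q$, $\beta_g:\mathcal K\to\mathcal K$ and $\rho_g\in\mathrm{GL}(E)$, applied cell by cell, such that

$$\operatorname{Att}(\Pi_g\alpha_gQ,\ \Pi_g\beta_gK,\ \Pi_g\rho_gV)=\Pi_g\rho_g\operatorname{Att}(Q,K,V)\qquad\text{for all }Q,K,V. \tag{1}$$

The map $\rho_g$ may mix heads. The *position-only* action of Hong et al. is the case in which all three maps are identities.

### 3.3. Patterns and Their Range

A pattern describes the intended geometry without reference to an ordering. Formally, a *pattern* is a map $c=(c^1,\dots,c^H)$ from $\mathbb Z^2$ to tuples of scores, with every $c^h(0)$ unmasked. It defines a displacement layer on each board, and we call it *equivariant* if these layers are equivariant.

A pattern has *range* $r$ if $r\ge0$ is the least integer such that $c(w)$ depends only on the parity of $w$ for $\|w\|>r$. The two long-distance values $c_E,c_O$ form its *background*, which is *constant* if $c_E=c_O$.

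Range $0$ is the collapsed form of Hong et al. Equivariant patterns of positive range include square attention windows, a bias toward the four nearest neighbors, and any nonzero $D_4$-invariant bias with finite support away from the origin.

A serialization $p$ *implements* $c$ if some relative-score layer for $p$ has the same attention weights on $\Lambda_n$ as the layer of $c$, for all $Q,K$. We write $\operatorname{Pad}_n(c)$ for the least padding of such a serialization.

## 4. Main Results

### 4.1. Separators: What Each Extra Position Buys

Fix $s\ge0$ and put $m=n+s$. The *window* is $\{w\in\Delta_n:\|w\|\le s\}$, and the remaining displacements are *far*. If $m$ is even, the far displacements form one *far class*. If $m$ is odd, the even ones form one far class and the odd ones form another.

**Theorem 4.1 (Row-major rigidity with separators).** *Let $n\ge2$ and $s\ge0$.*

*(a) In every equivariant relative-score layer for $p_s$, each map $w\mapsto\ell^h_{mw_1+w_2}$ is constant on each far class.*

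*(b) Every displacement layer whose scores are constant on each far class is a relative-score layer for $p_s$. The serialization therefore imposes no constraint inside the window.*

*(c) A single unmasked relative-score head for $p_s$ is equivariant under the position-only action if and only if its score is constant on each far class and on each $D_4$-orbit in the window. The number of independent scores is*

$$\begin{cases}\binom{s+2}{2}+1,& s\le n-2,\ n+s\text{ even},\\[2pt] \binom{s+2}{2}+2,& s\le n-2,\ n+s\text{ odd},\\[2pt] \binom{n+1}{2},& s\ge n-1.\end{cases}$$

**Practical meaning.** Part (c) with $s=0$ recovers the theorem of Hong et al. Part (a) shows that extra heads, masks and channel actions do not prevent their collapse. Each additional separator per row frees one more ring of neighbors. The proof is in Appendix A.1.

### 4.2. Why No Other Ordering Is Shorter

Row-major order spends about $rn$ positions to reach range $r$. Our main theorem shows that this cost remains even if the ordering is designed for one particular pattern.

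**Theorem 4.2 (Rigidity under every serialization).** *For every integer $r\ge1$ and every $\varepsilon>0$ there is $n_0=n_0(r,\varepsilon)$ such that, for all $n\ge n_0$ and every equivariant pattern $c$ of range $r$,*

$$\operatorname{Pad}_n(c)\ \ge\ (r-\varepsilon)n .$$

*If the background is constant, or if $n+r$ is odd, then $p_r$ implements $c$. In particular, every equivariant pattern of range $r$ with constant background satisfies*

$$\operatorname{Pad}_n(c)=(r+o(1))\,n .$$

The threshold $n_0$ does not depend on the number of heads, the channel dimensions or the score functions.

**Corollary 4.3 (Collapse and distance biases).**

*(a) Fix integers $0\le s<r_0$, and let $n$ be large in terms of $r_0$. If $\operatorname{pad}(p)\le sn$, then every equivariant pattern of range at most $r_0$ that $p$ implements has range at most $s$.*

*(b) Let $c(w)(q,k)=\ell(q,k)+f(\|w\|_2)$, where $\ell$ is an unmasked score and $f$ is real-valued and strictly decreasing. Then $\operatorname{Pad}_n(c)/n\to\infty$.*

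**Practical meaning.** With $s=0$, part (a) covers all $(n^2)!$ unpadded orderings of a large board. None of them supports an equivariant pattern of bounded range unless that pattern is collapsed. Even a bias toward the four nearest neighbors costs about one extra row of positions. The proofs are in Appendices A.2–A.4.

### 4.3. Directional Patterns: An Exact Count

Call a pattern *$r$-directional* if it is constant for $\|w\|>r$, and $c(w')\ne c(w)$ whenever $0<\|w\|\le r$ and $w'\ne w$. For example, take one head for each nonzero $a$ with $\|a\|\le r$, and let $c^a(w)=\mathbf 1[w=a]$. This pattern is equivariant, with $\rho_g$ sending head $a$ to head $ga$.

**Theorem 4.4 (Exact padding).** *If $c$ is $r$-directional and $1\le r\le n/2$, then*

$$\operatorname{Pad}_n(c)=r(n-1).$$

**Practical meaning.** For these patterns, no ordering saves even one position over row-major order with $r$ separators. The proof is in Appendix A.5.

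## 5. The $9\times9$ Board

Theorems 4.1 and 4.4 apply directly at Sudoku size.

*Table 1.* **Independent scores of an unmasked head for $p_s$ that is equivariant under the position-only action, at $n=9$.**

| Separators $s$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|---|
| Sequence length | 81 | 89 | 97 | 105 | 113 | 121 | 129 | 137 | 145 |
| Independent scores | 3 | 4 | 8 | 11 | 17 | 22 | 30 | 37 | 45 |

The column $s=0$ is the three-class collapse. With one separator, the classes become the cell itself, its edge neighbors, its diagonal neighbors and everything else. By Theorem 4.4, the lengths $89$, $97$, $105$ and $113$ are optimal over all serializations for $r$-directional patterns with $r=1,2,3,4$.

## 6. Limitations & Discussion

As in Hong et al., the results concern one attention layer with independent queries, keys and values. They do not restrict what a deep network can compute. We have not made the threshold in Theorem 4.2 explicit, and that theorem makes no claim at $n=9$. If $c_E\ne c_O$ and $n+r$ is even, our bounds place $\operatorname{Pad}_n(c)$ only between $(r-o(1))n$ and $(r+1)(n-1)$.

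Two hypotheses of Theorem 4.2 cannot be removed. Let $n\ge4$ be even.

- *Finite range.* The bias $\mathbf 1[w\in2\mathbb Z^2]$ is equivariant and not collapsed. It needs no padding, because the four cosets of $2\mathbb Z^2$ can occupy the four residue classes modulo $4$.
- *Dependence on displacement.* Tile the board by $2\times2$ blocks. The bias "same block" is local and equivariant. It also needs no padding, because each block can occupy one residue class modulo $n^2/4$.

## 7. Conclusion

The collapse of equivariant row-major attention extends to other orderings, to multi-head layers and to nontrivial channel actions. On large boards, the local geometry available to one-dimensional relative scores is governed by sequence length. Each unit of range requires about $n$ padding positions, and for constant backgrounds, separators between rows attain this rate.

## References

Candogan, L. N., Afzal, A., Puigdemont, P., and Cevher, V. Spatial priors via space filling curves for small and limited data vision transformers. arXiv:2606.14757, 2026.

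Chambolle, A., Giacomini, A., and Ponsiglione, M. Piecewise rigidity. *Journal of Functional Analysis*, 244, 2007.

Claerbout, J. Multidimensional recursive filters via a helix. *Geophysics*, 63, 1998.

Cohen, T. S. and Welling, M. Group equivariant convolutional networks. *ICML*, 2016.

Cordonnier, J.-B., Loukas, A., and Jaggi, M. On the relationship between self-attention and convolutional layers. *ICLR*, 2020.

Hong, S., Kim, S. H., Chao, C.-H., Choi, Y., Yun, S.-Y., and Krishnan, R. G. Logical equivariance in diffusion language models. *1st FoGen Workshop, ICML*, 2026a. Extended version: arXiv:2611.39068, 2026b.

Kazemian, K., Xu, M., Thickstun, J., and Dean, S. Spatial induction heads: In-context learning of multidimensional cellular automata. arXiv:2610.09124, 2026.

Knuth, D. E. Leaper graphs. *The Mathematical Gazette*, 78, 1994.

Ông, T. and Bökman, G. Inherent trade-offs when enforcing correct data symmetries in multi-head self-attention. arXiv:2608.30417, 2026.

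Romero, D. W. and Cordonnier, J.-B. Group equivariant stand-alone self-attention for vision. *ICLR*, 2021.

Ryabchenko, A. A. Isomorphisms of Cayley graphs of a free Abelian group. *Siberian Mathematical Journal*, 48, 2007.

Su, J., Lu, Y., Pan, S., Murtadha, A., Wen, B., and Liu, Y. RoFormer: Enhanced transformer with rotary position embedding. arXiv:2104.09864, 2023.

## A. Proofs

### A.1. Row-major rigidity with separators

We first extract a relation between heads from (1). We then compute the ties that it generates.

**Lemma A.1 (Partner heads).** *Let a displacement layer on $\Lambda_n$ be equivariant. For every $g\in D_4$ and every head $h$, there is a head $h'$ with the following properties.*

*(i) For $w\in\Delta_n$, the score $c^h(w)$ is masked if and only if $c^{h'}(gw)$ is masked.*

*(ii) For unmasked $w$, define $e_w(q,k)=c^{h'}(gw)(\alpha_gq,\beta_gk)-c^h(w)(q,k)$. Then $e_w=e_{w'}$ whenever $w$ and $w'$ are unmasked and lie in a common closed quadrant.*

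*Proof.* Choose $0\ne z\in E_h$. Since $\rho_g$ is invertible, $\rho_gz$ has a nonzero component in some $E_{h'}$. Let $V$ equal $z$ at a cell $v$ and vanish elsewhere. The $E_{h'}$-component of (1) at the cell $gu$ gives

$$A^{h'}_{gu,gv}(\Pi_g\alpha_gQ,\Pi_g\beta_gK)=A^h_{uv}(Q,K). \tag{2}$$

A weight vanishes exactly when its score is masked, which proves (i).

If $w,w'$ lie in a common closed quadrant, some corner $u$ of the board has $u+w,\,u+w'\in\Lambda_n$. Take constant arrays $Q\equiv q$ and $K\equiv k$, and divide (2) for $v=u+w$ by (2) for $v=u+w'$. The softmax denominators cancel, and taking logarithms gives (ii). □

A *leap* is a step between two points of $\Delta_n$ whose difference is $(\pm1,\pm m)$ or $(\pm m,\pm1)$.

**Lemma A.2 (Leaper components).** *If $s\le n-2$, each far class is connected by leaps within that class, and it meets all four coordinate half-axes.*

*Proof.* Let $J=\{y\in\mathbb Z:s<|y|\le n-1\}$. The map $y\mapsto y^*=y-m\operatorname{sgn}(y)$ is an involution of $J$. Write $\sim$ for connectivity by leaps through far points.

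For $y\in J$, the step $(x,y)\to(x\pm1,y^*)$ is a leap whenever $|x\pm1|\le n-1$. Repeating it shows that, for every $|x'|\le n-1$,

$$(x,y)\sim(x',y)\ \text{ if }x'-x\text{ is even},\qquad (x,y)\sim(x',y^*)\ \text{ if }x'-x\text{ is odd}.$$

The same holds with the coordinates exchanged.

Put $a=n-1$. Every far point has a coordinate in $J$, so it is connected to a point of $J\times J$. From there we move the first coordinate to $a$ and then the second to $a$, arriving at $(a,a)$ or $(a^*,a)$.

If $m$ is even, then $a^*-a$ is even, so these two points are connected. If $m$ is odd, they have opposite parity, and every leap preserves parity. In both cases the components are the far classes.

Finally, the four rotations of $(n-1,0)$ are far. If $m$ is odd, then $s\le n-3$, so the four rotations of $(n-2,0)$ are also far, and they have the other parity. □

*Proof of Theorem 4.1.* Write $\delta(w)=mw_1+w_2$. A relative-score layer for $p_s$ is the displacement layer with $c^h(w)=\ell^h_{\delta(w)}$.

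(a) We may assume $s\le n-2$, since otherwise there are no far points. Fix a head $h$ and a leap $w,w'$ within a far class. Choose $g$ with $g(w-w')=(1,-m)$, and let $h'$ be given by Lemma A.1. Since $\delta(gw)=\delta(gw')$,

$$c^{h'}(gw)=c^{h'}(gw'). \tag{3}$$

By Lemma A.1(i), $c^h(w)$ and $c^h(w')$ are both masked or both unmasked. By Lemma A.2, the whole class is therefore masked or the whole class is unmasked. In the first case there is nothing more to prove.

In the second case, Lemma A.1(ii) shows that $e$ is constant on the part of the class in each closed quadrant. Consecutive quadrants share a point of the class, so $e_w=e_{w'}$. Together with (3), this gives $c^h(w)=c^h(w')$. This holds for every leap in the class, so $c^h$ is constant on the class.

(b) Suppose $\delta(w)=\delta(w')$ with $w\ne w'$. Then $w_2-w_2'$ is a nonzero multiple of $m$, so $|w_2|,|w_2'|\ge m-(n-1)=s+1$. Thus both points are far. If $m$ is odd, both have the parity of $\delta(w)$. They therefore lie in the same far class, and $\ell^h_{\delta(w)}:=c^h(w)$ is well defined.

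(c) Under the position-only action with one unmasked head, $e_0=0$. The origin lies in every closed quadrant, so Lemma A.1 gives $c(gw)=c(w)$ for all $g$ and $w$. With (a), this proves necessity.

Conversely, the far classes are $D_4$-invariant. The stated condition therefore gives $L_{gu,gv}=L_{uv}$, which implies (1).

The orbits in the window are represented by the pairs with $0\le w_1\le w_2\le\min(s,n-1)$. By (b), the scores on these orbits and on the far classes can be chosen independently. This gives the count. □

### A.2. Sequence shifts and local rigidity

For a serialization $p$ and an integer $t\ge1$, define

$$X_t=\{u\in\Lambda_n:\ p(u)+t\notin p(\Lambda_n)\},\qquad F_t(u)=p^{-1}(p(u)+t)\quad(u\notin X_t).$$

**Lemma A.3 (Shifts preserve the pattern).** *The map $F_t$ is injective, and $|X_t|\le\operatorname{pad}(p)+t$. If $p$ implements $c$, then $c(v-u)$ is determined by $p(v)-p(u)$. In particular,*

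$$c(F_tv-F_tu)=c(v-u)\qquad(u,v\notin X_t). \tag{4}$$

*Proof.* Injectivity is clear. If $u\in X_t$, then $p(u)+t$ is an unused position in the span or one of the $t$ positions after it. This gives the bound.

Suppose the scores $\ell^h_d$ implement $c$. Since $A^h_{uu}>0$, the score $\ell^h_0$ is unmasked. Computing $A^h_{uv}/A^h_{uu}$ in both layers on constant arrays gives

$$c^h(v-u)=\ell^h_{p(v)-p(u)}-\ell^h_0+c^h(0),$$

where both sides may be $-\infty$. The right side depends only on the offset. □

Until the end of Appendix A.3, fix a finite, nonempty, $D_4$-invariant set $S\subset\mathbb Z^2\setminus\{0\}$, and let $r=\max_{w\in S}\|w\|$. We use the following terms.

- An *$S$-embedding* of $U\subseteq\mathbb Z^2$ is an injective map $F:U\to\mathbb Z^2$ such that $F(v)-F(u)\in S$ whenever $v-u\in S$.
- A *motion* is a map $v\mapsto Mv+z$, where $M$ is a signed permutation matrix and $z\in\mathbb Z^2$.
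- $B(u,R)=\{v\in\mathbb Z^2:\|v-u\|\le R\}$.

Let $\Gamma$ be the lattice generated by $S$. By symmetry, $(a,r),(-a,r)\in S$ for some $0\le a\le r$, and hence $2r\mathbb Z^2\subseteq\Gamma$. Consequently every coset of $\Gamma$ meets $B(u,r)$ and has three non-collinear points in $B(u,2r)$.

**Lemma A.4 (Local rigidity).** *There is an integer $R\ge2r+1$ such that, for every coset $\Omega$ of $\Gamma$ and every $u\in\mathbb Z^2$, each $S$-embedding of $\Omega\cap B(u,R)$ agrees with a motion on $\Omega\cap B(u,2r+1)$.*

*Proof.* First let $F$ be an $S$-embedding of all of $\Omega$. It maps $v+S$ injectively into $F(v)+S$, hence onto it. Since $S=-S$, the point $F(v)$ is the average of $F$ over $v+S$.

For $w\in S$, the increment $F(v+w)-F(v)$ has the same mean-value property and takes finitely many values. Each of its coordinates attains its maximum, and the mean-value property spreads that maximum along $S$-steps to all of $\Omega$. So every increment is constant.

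It follows that $F$ is affine, with a linear part $M$ satisfying $MS=S$. The matrix $\Sigma=\sum_{w\in S}ww^\top$ is a positive multiple of the identity by symmetry, and $M\Sigma M^\top=\Sigma$. Hence $M$ is orthogonal. The orthogonal maps preserving a planar lattice form a group of order at most $12$. For $\Gamma$, this group contains $D_4$, so it equals $D_4$. Thus $F$ is a motion.

Now suppose the lemma fails for arbitrarily large $R$. After translating and passing to a subsequence, we may assume that the counterexamples have $u=0$, share one coset $\Omega$, and vanish at one fixed point of $\Omega$. Every $v\in\Omega$ is joined to that point by a finite path of $S$-steps, so the values of the counterexamples at $v$ are eventually bounded. A diagonal subsequence is then eventually constant at each $v$. Its limit is an $S$-embedding of $\Omega$ that is not a motion, a contradiction. □

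### A.3. Pinning the board

This appendix contains the main geometric step. Deleting slightly fewer than $rn$ cells cannot free the whole board to move.

**Proposition A.5 (Pinning).** *Let $0<\varepsilon<1$. There are $\kappa>0$ and integers $C,n_1$, depending only on $S$ and $\varepsilon$, with the following property. Let $n\ge n_1$, let $X\subset\Lambda_n$ satisfy $|X|\le(r-\varepsilon)n$, and let $F:\Lambda_n\setminus X\to\Lambda_n$ be an $S$-embedding. Then at least $\kappa n^2$ cells $v\notin X$ satisfy*

$$\min_{g\in D_4}\|F(v)-gv\|\le C .$$

The proof finds many horizontal bands that $F$ cannot bend. Such a band spans the board, so its image cannot slide far along its own length. Vertical bands control the other coordinate.

*Proof.* All constants below depend only on $S$ and $\varepsilon$, and $n$ is large compared with all of them.

**Step 1: Clean cells.** Let $\iota=[\mathbb Z^2:\Gamma]$. Fix a coset $\Omega$ with $|X\cap\Omega|\le(r-\varepsilon)n/\iota$.

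Call a cell $u$ *clean* if $B(u,R)\subseteq\Lambda_n\setminus X$, with $R$ from Lemma A.4. Then $F$ agrees on $\Omega\cap B(u,2r+1)$ with a unique motion $\varphi_u$, and we say that $u$ *carries* $\varphi_u$. If $u,u'$ are clean and $\|u-u'\|=1$, their motions agree on $\Omega\cap B(u,2r)$, so $\varphi_u=\varphi_{u'}$.

Call row $i$ *inner* if $R\le i\le n-1-R$. For an inner row, let $Y_i$ be the set of columns $j$ for which $(i,j)$ is not clean. Then $0,n-1\in Y_i$, and

$$\sum_{i\text{ inner}}|Y_i|\le C_0n,\qquad C_0=(2R+1)^2r+2R. \tag{5}$$

**Step 2: Open rows.** From each $(i,j)\in\Omega$ with $i$ inner and $0\le j<r$, start a *zigzag*. It takes the steps $(a,r)$ and $(-a,r)$ alternately for as long as it stays on the board. Zigzags lie in $\Omega$. They are pairwise disjoint, because a cell's column determines $j$ and the number of steps taken, and its row then determines $i$.

A block of $2r$ rows and $r$ columns is a complete residue system for the sublattice of $\Gamma$ generated by $(2r,0)$ and $(a,r)$. It therefore contains exactly $2r^2/\iota$ points of $\Omega$. So there are $rn/\iota-O(1)$ zigzags, and at least $\varepsilon n/\iota-O(1)$ of them avoid $X$.

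Call an inner row *open* if it starts a zigzag that avoids $X$. A row starts at most $r$ zigzags, so there are at least $\gamma n$ open rows, where $\gamma=\varepsilon/(2r\iota)$.

We claim that clean cells $u,u'$ in the same open row satisfy

$$\varphi_u(\Omega)=\varphi_{u'}(\Omega),\qquad \|\varphi_u(u)-\varphi_{u'}(u)\|\le2\|u-u'\|+4r. \tag{6}$$

Choose cells $v,v'$ on the zigzag that avoids $X$, with $\|v-u\|\le r$ and $\|v'-u'\|\le r$. They are at most $(\|u-u'\|+2r)/r$ steps apart along it. Hence $F(v)-F(v')$ lies in $\Gamma$ and has norm at most $\|u-u'\|+2r$. Since $\varphi_u(v)=F(v)$ and $\varphi_{u'}(v')=F(v')$, both motions send $\Omega$ to $F(v)+\Gamma$. The triangle inequality gives the bound in (6).

**Step 3: A scale at which defects are isolated.** Put $C_1=2C_0/\gamma$ and $C_2=16C_0/\gamma$. By (5), at least $\gamma n/2$ open rows have $|Y_i|\le C_1$.

Choose an integer $b_1$ so large that every $b\ge b_1$, with $\eta=3\sqrt b$, satisfies

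$$\sqrt b\ge4r+6,\qquad 2C_1(2\sqrt b+1)\le C_2b,\qquad \frac{\gamma b}{16}-1\ge10\eta,\qquad \frac{b^2}{2}>4C_2b+b+3\eta+1. \tag{7}$$

Define $b_{k+1}=b_k^4$. The intervals $(\sqrt{b_k},\,b_k^2]$, for $1\le k\le\lceil2C_1^2\rceil$, are disjoint. A set $Y_i$ with at most $C_1$ elements has at most $C_1^2$ pairwise distances, so these distances meet at most half of the intervals.

By averaging, there is a value $b=b_k$ for which at least $\gamma n/4$ open rows have the following property:

$$\text{no two elements of }Y_i\text{ are at a distance in }(\sqrt b,\ b^2]. \tag{8}$$

Call these rows *good*. Although $b$ depends on $X$, it is bounded in terms of $S$ and $\varepsilon$.

**Step 4: Good bands.** Divide the inner rows into consecutive bands of $b$ rows. Discard:

- the fewer than $b$ rows left over;
- every band in which $\sum_i|Y_i|>C_2b$;
- every band with fewer than $\gamma b/16$ good rows.

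Each of the three operations removes at most $\gamma n/16$ good rows, the second by (5). The remaining bands therefore cover at least $\gamma n/16$ rows.

Fix a remaining band. By (7), it has two good rows $i,i'$ with

$$10\eta\le|i-i'|\le b .$$

Let $Z$ consist of the sets $Y_x$ for all rows $x$ of the band, together with all columns within $\sqrt b$ of $Y_i\cup Y_{i'}$. Then $|Z|\le2C_2b$. Call the other columns *free*. In a free column $j$, all cells of the band are clean and carry one motion, which we denote by $\varphi^j$.

**Step 5: The band does not bend.** Let $j<j'$ be consecutive free columns. Put $\varphi=\varphi^j$, $\varphi'=\varphi^{j'}$ and $\psi=\varphi^{-1}\varphi'$. We claim that $\psi$ is a translation of norm at most $\eta$.

If $Y_i$ or $Y_{i'}$ has no element between $j$ and $j'$, then $\varphi=\varphi'$ by Step 1. Assume that both have such elements.

Let $\lambda\le\mu$ be the least and greatest elements of $Y_i$ between $j$ and $j'$. Then $\mu-\lambda\le|Z|\le b^2$, so (8) gives $\mu-\lambda\le\sqrt b$. The element of $Y_i$ preceding $\lambda$ exists, because $0\in Y_i$. It lies more than $\sqrt b$ to the left of the free column $j$, so by (8) it lies more than $b^2$ to the left of $\lambda$. The same argument applies to the right of $\mu$. Hence

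$$(i,y)\text{ carries }\varphi\ \text{ for }\lambda-b^2\le y<\lambda,\qquad (i,y)\text{ carries }\varphi'\ \text{ for }\mu<y\le\mu+b^2. \tag{9}$$

The same statements hold for row $i'$, with its own $\lambda'$ and $\mu'$.

Put $z=(i,\lambda)$ and $z'=(i',\lambda')$. Applying (6) to $(i,\lambda-1)$ and $(i,\mu+1)$ gives $\psi(\Omega)=\Omega$ and

$$\|\psi(z)-z\|=\|\varphi'(z)-\varphi(z)\|\le2\sqrt b+4r+6\le\eta .$$

Likewise $\|\psi(z')-z'\|\le\eta$. Let $M$ be the linear part of $\psi$, and let $w=z'-z$. Then

$$\|Mw-w\|\le2\eta,\qquad |w_1|\ge10\eta. \tag{10}$$

If $M$ is a nontrivial rotation or the reflection $(x,y)\mapsto(-x,y)$, then $\|Mw-w\|\ge|w_1|$, contradicting (10).

The three remaining reflections would fold the band onto itself. To exclude them, it suffices to find a cell $u$ such that

$$u\text{ carries }\varphi',\qquad\psi(u)\text{ carries }\varphi,\qquad\|\psi(u)-u\|>2r. \tag{11}$$

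Indeed, take $v\in\Omega\cap B(u,r)$. Then $\psi(v)\in\Omega\cap B(\psi(u),r)$, so $\psi(v)\ne v$. But $F(\psi(v))=\varphi(\psi(v))=\varphi'(v)=F(v)$, which contradicts injectivity.

*Case $M(x,y)=(x,-y)$.* Here $\psi(x,y)=(x+e,\ f-y)$ for integers $e,f$ with $|e|\le\eta$ and $|f-2\lambda|\le\eta$. By (7), the interval $[\lambda+2\eta,\ \lambda+b^2/2]$ contains more than $2|Z|$ integers. Choose one of them, $y$, such that neither $y$ nor $f-y$ lies in $Z$.

We have $\mu<y\le\mu+b^2$ and $\lambda-b^2\le f-y\le\lambda-\eta$. So (9) gives $\varphi^y=\varphi'$ and $\varphi^{f-y}=\varphi$. Since $|e|<b$, there is $x$ such that $x$ and $x+e$ are both rows of the band. The cell $u=(x,y)$ satisfies (11), because $y-(f-y)\ge3\eta>2r$.

*Case $M(x,y)=\sigma(y,x)$ with $\sigma=\pm1$.* Exchange $i$ and $i'$ if necessary, so that $d:=\sigma w_1=|i-i'|$. By (10), $|w_2-d|\le2\eta$.

Put $k=\sigma\,(i'-\psi(z)_1)$, so that $|k-d|\le\eta$, and let $u=(i,\lambda+k)$. Since $9\eta\le k\le b+\eta$, the cell $u$ carries $\varphi'$ by (9). Moreover,

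$$\psi(u)=\psi(z)+(\sigma k,0)=(i',\psi(z)_2),$$

and

$$\lambda'-\psi(z)_2=w_2+\big(\lambda-\psi(z)_2\big)\in[d-3\eta,\ d+3\eta]\subseteq(0,b^2].$$

So $\psi(u)$ carries $\varphi$, by (9) for row $i'$. Finally $\|\psi(u)-u\|\ge d>2r$, and (11) holds.

Thus $M$ is the identity. Since $\|\psi(z)-z\|\le\eta$, the claim follows.

**Step 6: The band cannot slide.** Write each motion uniquely as $\varphi_u(v)=g_u(v+\tau_u)$, where $\tau_u\in\mathbb Z^2$ and $g_u\in D_4$ acts about the center of the board.

Between adjacent free columns, $\tau$ does not change. Across each of the at most $|Z|$ gaps between free columns, it changes by at most $\eta$, by Step 5. So $\tau$ varies by at most $|Z|\eta$ over the free columns of the band.

The first free column has index at most $|Z|$. Let $u$ be a cell of the band in that column, and take $v\in\Omega\cap B(u,r)$. Since $g_u(v+\tau_u)=F(v)\in\Lambda_n$, we have $v+\tau_u\in\Lambda_n$. Hence $(\tau_u)_2\ge-|Z|-r$. In the same way, $(\tau_u)_2\le|Z|+r$ in the last free column. Therefore, in every free column of the band,

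$$|(\tau_u)_2|\le|Z|(\eta+1)+r\le C,$$

for an integer $C$ depending only on $S$ and $\varepsilon$.

We have found at least $\gamma n/16$ rows in each of which all but $O(1)$ cells are clean and satisfy $|(\tau_u)_2|\le C$. Repeat the argument with rows and columns exchanged, keeping the same coset $\Omega$ and the same motions $\varphi_u$. This gives at least $\gamma n/16$ columns in each of which all but $O(1)$ cells are clean and satisfy $|(\tau_u)_1|\le C$.

These rows and columns cross in at least $(\gamma n/16)^2-O(n)$ clean cells $u$ with $\|\tau_u\|\le C$. For each such $u$, any $v\in\Omega\cap B(u,r)$ satisfies $\|F(v)-g_uv\|\le C$. A given $v$ arises from at most $(2r+1)^2$ cells $u$. The proposition follows with $\kappa=\gamma^2/\big(512(2r+1)^2\big)$. □

**Corollary A.6 (Too many shifts).** *Let $0<\varepsilon<1$. There are $T$ and $n_2$, depending only on $S$ and $\varepsilon$, with the following property. If $n\ge n_2$ and $\operatorname{pad}(p)\le(r-\varepsilon)n$, then at least one of $F_1,\dots,F_T$ is not an $S$-embedding.*

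*Proof.* Take $\kappa$ and $C$ from Proposition A.5 for $\varepsilon/2$, and fix an integer $T>8(2C+1)^2/\kappa$. For large $n$, Lemma A.3 gives $|X_t|\le(r-\varepsilon/2)n$ for all $t\le T$.

Suppose that all $T$ shifts are $S$-embeddings. Count the pairs $(v,t)$ for which $F_t(v)$ lies within $C$ of the $D_4$-orbit of $v$. By Proposition A.5, there are at least $T\kappa n^2$ such pairs.

For fixed $v$, the cells $F_t(v)$ are distinct, because their positions $p(v)+t$ are distinct. So there are at most $8(2C+1)^2n^2$ such pairs. This contradicts the choice of $T$. □

### A.4. Rigidity under every serialization

*Proof of Theorem 4.2.* If the background is constant or $n+r$ is odd, then $c$ is constant on each far class for $s=r$. So $p_r$ implements $c$, by Theorem 4.1(b).

For the lower bound, we may assume $\varepsilon<1$ and $n\ge r+2$. Let $S$ be the set of $w\ne0$ at which $c(w)$ differs from the background value for the parity of $w$. Since $c$ has range $r\ge1$, the set $S$ is finite and nonempty, and its largest norm is $r$.

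*The set $S$ is $D_4$-invariant.* Let $w\in S$ and $g\in D_4$. Choose $\tilde w\in\Delta_n$ of norm $r+1$ with the parity of $w$. Some head $h$ has $c^h(w)\ne c^h(\tilde w)$. The self-edge is unmasked and the origin lies in every closed quadrant. Lemma A.1 therefore gives a head $h'$ such that

$$c^h(x)(q,k)=c^{h'}(gx)(\alpha_gq,\beta_gk)-e_0(q,k)\qquad\text{for all }x\in\Delta_n,$$

including masked $x$. It follows that $c^{h'}(gw)\ne c^{h'}(g\tilde w)$. Since $g\tilde w$ has norm $r+1$ and the parity of $gw$, we conclude that $gw\in S$.

Now suppose that $p$ implements $c$ and $\operatorname{pad}(p)\le(r-\varepsilon)n$. Let $T$ be given by Corollary A.6. For large $n$, we have $|X_t|\le rn$ for all $t\le T$.

*Each $F_t$ with $t\le T$ is an $S$-embedding.* If the background is constant, this follows from (4) and injectivity. Otherwise we must also show that $F_t$ preserves the parity of displacements. Define

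$$\nu(u,v)=\#\{z\in\Lambda_n:\ c(z-u)\ne c(z-v)\}.$$

A cell $z$ at distance more than $r$ from both $u$ and $v$ is counted exactly when $v-u$ is odd. Hence

$$\nu(u,v)\le2(2r+1)^2\ \text{ if }v-u\text{ is even},\qquad \nu(u,v)\ge n^2-2(2r+1)^2\ \text{ if }v-u\text{ is odd}.$$

The domain and the image of $F_t$ each omit $|X_t|$ cells. So (4) gives $|\nu(F_tu,F_tv)-\nu(u,v)|\le rn$. Once $n^2>4(2r+1)^2+rn$, the displacements $v-u$ and $F_tv-F_tu$ must have the same parity. Together with (4), this shows that $F_t$ is an $S$-embedding.

This contradicts Corollary A.6 for large $n$. The threshold depends only on $S$ and $\varepsilon$. There are finitely many possible sets $S$ for each $r$, so we may take the largest of their thresholds as $n_0(r,\varepsilon)$. □

*Proof of Corollary 4.3.* For (a), apply Theorem 4.2 with $\varepsilon=1/2$ to each range $r\in\{s+1,\dots,r_0\}$. Each requires padding at least $(s+\tfrac12)n$.

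For (b), fix an integer $r\ge1$ and let $S=\{w\in\mathbb Z^2:\|w\|_2=r\}$. This set is finite and $D_4$-invariant, and $\max_{w\in S}\|w\|=r$. It is a level set of $c$. By (4), all shifts of a serialization that implements $c$ are $S$-embeddings. Corollary A.6 gives $\operatorname{Pad}_n(c)>(r-\tfrac12)n$ for large $n$, and $r$ was arbitrary. □

### A.5. Exact padding for directional patterns

*Proof of Theorem 4.4.* The serialization $p_r$ implements $c$ by Theorem 4.1(b), which gives the upper bound.

Suppose that $p$ implements $c$ with $\operatorname{pad}(p)\le r(n-1)-1$. By Lemma A.3 and directionality, the following holds:

$(\ast)$ If one pair of cells has displacement $w$ with $0<\|w\|\le r$, then every pair with the same offset has displacement $w$.

Fix $1\le t\le r$. Then $|X_t|\le rn-1$. Split each row into its $r$ classes of columns modulo $r$. This partitions the board into $rn$ *horizontal lines*, so one of them avoids $X_t$. In the same way, some *vertical line* avoids $X_t$.

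By $(\ast)$, the vector $F_t(u)-u$ is the same at any two cells outside $X_t$ that are at distance at most $r$. Consecutive cells of a line are at distance $r$. Any horizontal line and any vertical line contain a pair of cells at distance less than $r$. Hence $F_t(u)-u$ takes a single value $\tau_t$ on the two lines.

The horizontal line has a cell in the first $r$ columns and a cell in the last $r$ columns. Both are mapped into the board, so $|(\tau_t)_2|\le r-1$. The vertical line gives $|(\tau_t)_1|\le r-1$. Also $\tau_t\ne0$, because $t\ne0$. Thus

$$0<\|\tau_t\|\le r-1\qquad(1\le t\le r). \tag{12}$$

By $(\ast)$, every pair with offset $t$ has displacement $\tau_t$.

For $2\le t\le r$, we have $|X_1|+|X_t|<2rn\le n^2$, so some cell $u$ lies outside both sets. The pair $(F_1u,F_tu)$ has offset $t-1$ and displacement $\tau_t-\tau_1$. Therefore $\tau_t=\tau_{t-1}+\tau_1$.

By induction, $\tau_r=r\tau_1$. This gives $\|\tau_r\|\ge r$, contradicting (12). □
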